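# THE POSITIVE-PART JAMES–STEIN ESTIMATOR IS AN ADMISSIBLE CENTER FOR SMALL CONFIDENCE SPHERES

Claude

*Autonomous unpublished manuscript*

For a $p$-variate normal mean with identity covariance, $p\ge3$, we ask whether a confidence sphere centered at a Stein-type estimator can gain coverage by being recentered again, with its radius unchanged. If the shrinkage constant $a$ is less than $p-2$, it always can. If $a\ge p-2$ and the radius is sufficiently small, the sphere centered at the positive-part James–Stein estimator cannot. That estimator, which is inadmissible under squared error, is then exactly generalized Bayes and admissible. For every radius, the same holds for Joshi's estimator $\{1-a/(b+|X|^2)\}X$ when $a\ge p-2$ and $b$ is sufficiently large, and if also $a<2(p-2)$ its sphere dominates the usual one. The bounds on the radius and on $b$ are not explicit.

*Key words and phrases.* Confidence sets, Stein estimation, admissibility, zero-one loss, spherical means.

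## 1. Introduction

In point estimation of a normal mean, the discovery of improved estimators was followed by a thorough study of which improvements can themselves be improved. Work on recentered confidence spheres has concentrated on the first step, the comparison with the usual sphere. This paper takes up the second.

Let $X\sim N_p(\theta,I)$, $p\ge3$, and fix a radius $c>0$. Each estimator $\delta$ gives a confidence sphere

$$C_\delta=\{\theta:|\theta-\delta(X)|\le c\},\tag{1.1}$$

with coverage probability $P_\theta(C_\delta)$. The usual sphere $C^0$ has $\delta(X)=X$. We say that $\delta'$ *improves on* $\delta$ if $P_\theta(C_{\delta'})\ge P_\theta(C_\delta)$ for all $\theta$, with strict inequality for some $\theta$. If no estimator does so, $\delta$ is *$c$-admissible*. This is admissibility under the loss $I(|\delta-\theta|>c)$.

Following Stein (1962), Brown (1966) and Joshi (1967) showed that $X$ is not $c$-admissible. Joshi used

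$$\delta^J(X)=\{1-a/(b+|X|^2)\}X\tag{1.2}$$

with $a$ small and $b$ large. Hwang and Casella (1982, 1984) gave the first explicit improvements, using

$$\delta^+(X)=(1-a/|X|^2)^+X\tag{1.3}$$

for a specified range of $a$. Later developments are surveyed by Casella and Hwang (2012), and Abeysekera and Kabaila (2017) optimize centers and radii numerically.

There is good reason to expect that $\delta^+$ can always be improved. Under squared error, admissible estimators are generalized Bayes and hence analytic (Brown, 1971). This rules out $\delta^+$, and Shao and Strawderman (1994) found an estimator which dominates it. Takada (1979) obtained $\delta^+$ as a posterior mode, but a mode corresponds to the limit $c\to0$ and gives no admissibility for any $c>0$. In one dimension, nonanalytic admissible rules under zero-one loss do occur (Zeytinoglu and Mintz, 1984). There the boundary of the confidence set has two points, and the prior satisfies a simple recursion.

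We prove the following for every $p\ge3$.

(a) If $0<a<p-2$, then neither $\delta^+$ nor $\delta^J$ (with $b>a$) is $c$-admissible for any $c$. This covers all the spheres proved minimax by Hwang and Casella (1982).

(b) If $a\ge p-2$ and $c\le c_0(p,a)$, then $\delta^+$ is generalized Bayes and $c$-admissible. This is the main result.

(c) If $a\ge p-2$, $c$ is arbitrary and $b\ge b_0(p,a,c)$, then $\delta^J$ is generalized Bayes and $c$-admissible. If also $a<2(p-2)$, it improves on $X$.

Thus at every confidence level there is a minimax sphere, with a rational center, which no further recentering can improve. Our proof gives no numerical value for $c_0$, and it does not decide whether $\delta^+$ with $a=p-2$ is $c$-admissible at the customary levels. For those levels we show only that it cannot be improved by a change confined to large $|X|$.

The main difficulty is that the estimator is given and the prior must be found. The prior has to satisfy an integral equation over every sphere of radius $c$, and it has to be nonnegative. For $\delta^+$, a continuous solution must vanish on $|\theta|=c$. Our starting point is a nonnegative prior, built from a Bessel function, which vanishes exactly there and whose Bayes center is still $X$. Barnes, Dytso, Liu and Poor (2023) used Fourier zeros in a similar way to find several priors with the same linear Bayes rule in one dimension. We deform this prior, keeping it nonnegative, until its Bayes center is the prescribed nonlinear estimator.

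Section 2 constructs the priors and gives a criterion for admissibility. Section 3 proves (a)–(c), and Section 4 has some comments. Two lemmas on spherical means are proved in the Appendix.

## 2. Representations of recentered spheres as Bayes rules

Throughout, $du$ is the uniform probability on the unit sphere $S$, $e_1$ is the first coordinate vector, and $\langle y\rangle=(1+|y|^2)^{1/2}$. A radial function is written as a function either of a point or of its norm. The letter $K$ denotes a positive constant which may change from line to line, and $f\asymp h$ means $K^{-1}h\le f\le Kh$. We fix a smooth nondecreasing function $\omega$ which is $0$ on $[0,2]$ and $1$ on $[3,\infty)$.

It is convenient to describe an estimator by the distance $g(s)$ through which it moves an observation to arrive at norm $s$. Define

$$\delta_g(x)=sx/|x|\quad\text{if }|x|=s+g(s),\ s>0,\qquad \delta_g(x)=0\quad\text{if }|x|\le g(0),\tag{2.1}$$

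where $g$ satisfies the following.

**CONDITIONS.**

(i) $g$ is nonnegative, bounded and continuously differentiable on $[0,\infty)$, and $g'>-1$.

(ii) For some $a>0$, $g(s)=a/s+O(s^{-2})$ and $g'(s)\to0$ as $s\to\infty$.

Both $\delta^+$ and $\delta^J$ (with $b>a$) are of this form, with the same constant $a$.

By a *prior* we mean a bounded continuous radial function $\pi\ge0$ which is positive except possibly on $|\theta|=c$. A generalized Bayes center is a value of $y$ maximizing

$$H_\pi(x,y)=\int_{|\theta-y|\le c}e^{-|x-\theta|^2/2}\pi(\theta)\,d\theta .$$

Put

$$\Lambda_\pi(s,\tau)=\int_Su_1e^{\tau u_1}\pi(se_1+cu)\,du,$$

which is strictly increasing in $\tau$ for $s>0$.

**LEMMA 2.1.** *Suppose that $g$ satisfies (i), and that*

$$\Lambda_\pi\{s,cg(s)\}=0\quad\text{for all }s>0.\tag{2.2}$$

*Then, for $x\ne0$, $\delta_g(x)$ is the unique maximizer of $H_\pi(x,\cdot)$.*

**PROOF.** Take $x=re_1$ with $r>0$, and let $|y|=s>0$. The ball about $y$ meets the sphere $|\theta|=t$ in a cap whose area depends only on $s$ and $t$. On that sphere the likelihood increases strictly with $\theta_1$. Hence $y=se_1$ is the unique best center of norm $s$. By the divergence theorem,

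$$\frac{\partial}{\partial s}H_\pi(re_1,se_1)=Ke^{-(r-s)^2/2}\Lambda_\pi\{s,c(r-s)\}.\tag{2.3}$$

By (2.2), this has the sign of $r-s-g(s)$, which is strictly decreasing in $s$. □

The next theorem uses the method of Blyth (1951).

**THEOREM 2.1.** *Suppose, in addition, that $\pi(\theta)\asymp|\theta|^{-a}$ for large $|\theta|$, where $a\ge p-2$. If $P_\theta(C_{\delta'})\ge P_\theta(C_{\delta_g})$ for all $\theta$, then $\delta'=\delta_g$ almost everywhere. In particular, $\delta_g$ is $c$-admissible.*

**PROOF.** For large $n$ let

$$w_n(t)=n^{-1}\log^+(t/n)+3\log^+(t/n^{n+1}),\qquad \pi_n=\pi e^{-w_n}.$$

Then $\pi_n$ is integrable and equals $\pi$ on $|\theta|\le n$. Write $H_n$ and $\Lambda_n$ for the corresponding functions. We first show that

$$\Delta_n=\int\Big[\sup_yH_n(x,y)-H_n\{x,\delta_g(x)\}\Big]dx\longrightarrow0.$$

As in Lemma 2.1, the supremum may be taken along the ray through $x$. Let $W_n$ be the set of $(r,s)$ at which $\Lambda_n\{s,c(r-s)\}$ and $r-s-g(s)$ have opposite signs. On moving away from $\delta_g(x)$ along the ray, $H_n$ can increase only at such points. Hence (2.3) gives

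$$\Delta_n\le K\iint_{W_n}|\Lambda_n\{s,c(r-s)\}|\,r^{p-1}\,dr\,ds.\tag{2.4}$$

There are no points of $W_n$ with $s<n-c$. For $s\ge n-c$, put

$$B_n(s)=s^{-a}e^{-w_n(s)},\qquad m_n(s)=\operatorname*{ess\,sup}_{|t-s|\le c}w_n'(t).$$

Note that $m_n\to0$ uniformly. Subtracting $e^{-w_n(s)}$ times (2.2) shows that $|\Lambda_n\{s,cg(s)\}|\le KB_nm_n$. Also, $\partial\Lambda_n/\partial\tau\ge B_n/K$ for $|\tau-cg(s)|\le1$. The zero of $\Lambda_n(s,\cdot)$ is therefore within $Km_n$ of $cg(s)$.

It follows that the section of $W_n$ at $s$ has length at most $Km_n$, and that on it $|\Lambda_n|\le KB_nm_n$ and $r\le Ks$. Since $p-1-a\le1$, (2.4) yields

$$\Delta_n\le K\int_{n-c}^\infty se^{-w_n(s)}m_n(s)^2\,ds
\le\frac K{n^2}\int_{n/2}^\infty\Big(\frac ns\Big)^{1/n}\frac{ds}s+\frac Kn\int_{n^{n+1}/2}^\infty\Big(\frac{n^{n+1}}s\Big)^3\frac{ds}s\le\frac Kn .$$

Now integrate the assumed coverage inequality against $\pi_n$. This gives

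$$\int\Big[\sup_yH_n(x,y)-H_n\{x,\delta'(x)\}\Big]dx\le\Delta_n .$$

By Fatou's lemma, $H_\pi\{x,\delta'(x)\}=H_\pi\{x,\delta_g(x)\}$ almost everywhere, and Lemma 2.1 completes the proof. □

**REMARK.** If $g(0)>0$, as for $\delta^+$, letting $s\to0$ in (2.2) gives $\pi(c)=0$. So no positive continuous prior can serve.

We now solve (2.2). Call a family $\mathcal K$ of nonnegative smooth functions on $[0,\infty)$ *regular* if there are constants $K_j$ and $s_0>0$ such that each $k\in\mathcal K$ satisfies

$$|k^{(j)}(s)|\le K_j(1+s)^{-1-j},\qquad j=0,1,\ldots,\tag{2.5}$$

and agrees on $[0,s_0)$ with a function analytic and bounded by $K_0$ in the complex disc $|s|<s_0$.

Suppose that $g(s)=R^{-1}k(s/R)$, and put $L=R/c$. When $\theta$ is measured in units of $c$, equation (2.2) becomes

$$\int_Su_1e^{\kappa(s)u_1}\pi(se_1+u)\,du=0,\qquad \kappa(s)=L^{-1}k(s/L).\tag{2.6}$$

We solve this for large $L$. All bounds and limits below are uniform over a given regular family.

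First consider $\kappa=0$. Let

$$\Omega(t)=\int_Se^{itu_1}du=\Gamma(p/2)(2/t)^{p/2-1}J_{p/2-1}(t),$$

let $\lambda_1<\lambda_2<\cdots$ be the positive zeros of $\Omega'$, and put $\Omega_j(\theta)=\Omega(\lambda_j|\theta|)$. Since $\int_Su\,e^{i\xi\cdot u}du=0$ when $|\xi|=\lambda_j$, each $\Omega_j$ solves (2.6) with $\kappa=0$. So does

$$\psi_0(\theta)=\Omega_1(\theta)-\Omega(\lambda_1).$$

The equation $\Omega''+(p-1)\Omega'/t+\Omega=0$ shows that $\Omega^2+\Omega'^2$ is strictly decreasing. As $\Omega$ decreases on $[0,\lambda_1]$, it also shows that $\Omega''(\lambda_1)=-\Omega(\lambda_1)>0$. Thus $\Omega$ has a unique, nondegenerate, negative minimum at $\lambda_1$. Since $\Omega(t)\to0$ at infinity,

$$\psi_0(\theta)\asymp\min\{1,(|\theta|-1)^2\}.\tag{2.7}$$

We correct $\psi_0$ first near its zero set, and then at infinity.

**LEMMA 2.2.** *There are $\epsilon\in(0,1/4)$ and, for large $L$, radial $C^1$ functions $\zeta_L$ supported in $1\le|\theta|\le2$, such that $\psi_0+\zeta_L$ satisfies (2.6) for $0<s\le\epsilon$. As $L\to\infty$, $\zeta_L\to0$ in $C^1$ and $\zeta_L/(|\theta|-1)^2\to0$ uniformly.*

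**PROOF.** Write the unknown function as $f(v)$, where $v=|\theta|^2-1$. Then $\psi_0$ corresponds to an entire function $f_0$ with a double zero at $0$.

In (2.6), $u_1$ has density proportional to $(1-u_1^2)^m$, where $m=(p-3)/2$, and $v=s^2+2su_1$ ranges between $v_\pm=s^2\pm2s$. On the two sides of $v=0$ substitute $v=wv_\pm$, $0\le w\le1$, so that $u_1=u_\pm=\pm w-s(1-w)/2$. For $0<s<1$ the equation becomes

$$\sum_\pm\int_0^1(1-w)^mN_\pm(s,w)f(wv_\pm)\,dw=0,\tag{2.8}$$

where

$$N_\pm=(1\pm s/2)^{m+1}(1\pm u_\pm)^mu_\pm e^{\kappa(s)u_\pm}.$$

Use $x=v_+$ as the variable, so that $s=(1+x)^{1/2}-1$. For large $L$, the kernels are analytic and uniformly bounded in $|x|\le1/2$. They differ there by $O(1/L)$ from the kernels for $\kappa=0$, a case which we label $L=\infty$.

Set $f=f_0$ for $v\le0$. For $v\ge0$, seek $f$ in the Banach space $\mathcal A$ of real series $\sum_{n\ge2}f_nv^n$ with norm $\sum|f_n|x_0^n$, where $x_0\le1/4$ is chosen below. Then (2.8) reads $M_Lf=-b_L$, where $M_Lf$ is the term with the plus sign and $b_L(x)=O(x^2)$ is the known term.

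Expand $N_+=\sum_jN_j(w)x^j$. By Cauchy's estimate, $|N_j|\le K2^j$. Hence

$$M_Lv^n=\sum_{j\ge0}\mu_{jn}x^{n+j},\qquad |\mu_{jn}|=\Big|\int_0^1(1-w)^mN_j(w)w^n\,dw\Big|\le K2^jn^{-m-1}.$$

Let $D$ be the diagonal part, $j=0$, of $M_\infty$. There $N_0=w(1+w)^m$, so the entries of $D$ are at least $n^{-m-1}/K$. Therefore, on $\mathcal A$,

$$\|D^{-1}M_\infty-I\|\le K\sum_{j\ge1}(2x_0)^j(1+j)^{m+1}\le\tfrac12$$

if $x_0$ is small. The same estimates, applied to differences, show that $D^{-1}M_L\to D^{-1}M_\infty$ in operator norm and $D^{-1}b_L\to D^{-1}b_\infty$ in $\mathcal A$.

For large $L$ there is consequently a solution $f_L$. It converges in $\mathcal A$ to the unique solution for $L=\infty$, which is $f_0$. Choose $\epsilon$ with $(1+2\epsilon)^2-1<x_0$. For $|\theta|\ge1$, let $\zeta_L$ be $f_L-f_0$ times a fixed smooth cutoff which is $1$ for $|\theta|\le1+\epsilon$ and $0$ for $|\theta|\ge1+2\epsilon$. □

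Next write $\pi=e^{-G}\psi$, with $G$ radial. For $y\ne0$ put $z=u\cdot y/|y|$ and

$$\rho(y,u)=\kappa(|y|)z-G(y+u)+G(y),\qquad A(y,u)=z(e^{\rho}-1).$$

Equation (2.6), for $s=|y|$, is equivalent to

$$T\psi(y):=T_0\psi(y)+\int_SA(y,u)\psi(y+u)\,du=0,\qquad T_0\psi(y)=\int_Sz\,\psi(y+u)\,du.\tag{2.9}$$

Let $\mathcal S^\mu$ be the class of smooth functions of $(y,u)$, depending on $L$, on $\{|y|\ge\epsilon/2,\ |u|\le2\}$, such that every derivative of order $j$ in $y$ and of any order in $u$ is $O(L^{-1/2}\langle y\rangle^{-\mu-j})$.

**LEMMA 2.3.** *There is a smooth radial $G$, vanishing on $|y|\le2$, such that*

$$A\in\mathcal S^{1},\qquad \bar A(y):=\int_SA(y,u)\,du\in\mathcal S^p,\qquad \sup_t\Big|G(t)-\int_0^t\kappa\Big|=O(L^{-1/2}).$$

**PROOF.** For a radial function $f(y)$ in $\mathcal S^\mu$, put $\mathcal If(y)=\int_0^{|y|}\omega f$. Taylor's formula with integral remainder gives

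$$\mathcal If(y+u)-\mathcal If(y)-f(y)z\in\mathcal S^{\mu+1}.\tag{2.10}$$

By (2.5), $\kappa\in\mathcal S^{1/2}$. Starting with $G=\mathcal I\kappa$, we therefore have $\rho,A,\bar A\in\mathcal S^{3/2}$.

Suppose that $\rho\in\mathcal S^{3/2}$ and $\bar A\in\mathcal S^\mu$ with $\mu\ge3/2$, and add $\mathcal I(p\bar A)$ to $G$. By (2.10), $\rho$ changes by $-p\bar Az$ and $A$ changes by $-p\bar Az^2$, both up to terms in $\mathcal S^{\mu+1}$. Since $\int_Sz^2du=1/p$, the new $\bar A$ lies in $\mathcal S^{\mu+1}$, and the new $\rho$ is still in $\mathcal S^{3/2}$.

Repeat this step $p$ times. Each addition to $G$ is uniformly $O(L^{-1/2})$, because $\mu>1$. □

These two corrections leave an error which can be removed exactly.

**THEOREM 2.2.** *Let $\mathcal K$ be a regular family. There is an $L_0$ such that, for $k\in\mathcal K$ and $L\ge L_0$, equation (2.6) holds for all $s>0$ with a bounded continuous radial $\pi\ge0$ which vanishes only on $|\theta|=1$. Moreover,*

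$$\pi(\theta)=\{1+o(1)\}\,\psi_0(\theta)\exp\Big(-\int_0^{|\theta|}\kappa\Big),\tag{2.11}$$

*where the $o(1)$ term is at most $1/2$ in absolute value and tends to zero uniformly in $\theta$ as $L\to\infty$.*

**PROOF.** Let $\nu=(p-1)/2$, let $H^r$ be the $L^2$ Sobolev space on $\mathbb R^p$, and put $\|\psi\|_*=\|\langle y\rangle^{-1}\psi\|_{H^1}$. Let $\mathcal Y$ be the space of radial functions in $H^{\nu+1}$ which vanish on $|y|\le\epsilon$.

Lemma 2 of the Appendix provides a linear map $\mathcal R$ from $\mathcal Y$ to continuous radial functions such that

$$T_0\mathcal RF=F,\qquad \|\mathcal RF\|_*+\|\mathcal RF\|_\infty\le K\|F\|_{H^{\nu+1}},\qquad \mathcal RF=0\ \text{ on }\ \big||y|-1\big|\le\epsilon.\tag{2.12}$$

Take $G$ from Lemma 2.3. Let $\omega_0$ be a smooth radial function which is $0$ for $|y|\le\epsilon/2$ and $1$ for $|y|\ge\epsilon$, and put $E=\omega_0(T-T_0)$. Since $A\in\mathcal S^1$, Lemma 1 of the Appendix gives

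$$\|E\psi\|_{H^{\nu+1}}\le KL^{-1/2}\|\psi\|_*.\tag{2.13}$$

The error $F_0=T(\psi_0+\zeta_L)$ vanishes for $0<|y|\le\epsilon$, by Lemma 2.2 and because $G=0$ on $|y|\le2$. Since $T_0\psi_0=0$,

$$F_0=\omega_0F_0=\omega_0T_0\zeta_L+E(\Omega_1+\zeta_L)-\Omega(\lambda_1)\,\omega_0\bar A .$$

Each term tends to zero in $H^{\nu+1}$. For the first, apply Lemma 1 with the amplitude $\omega_0z$ cut off smoothly outside $|y|\le3$. For the second, use (2.13). Here $\|\Omega_1\|_*<\infty$ because $\Omega$ and $\Omega'$ are $O(t^{-\nu})$. For the third, use $\bar A\in\mathcal S^p$.

By the last property in (2.12), $E\mathcal R$ maps $\mathcal Y$ into itself, and $T\mathcal RF=F+E\mathcal RF$. By (2.13), the norm of $E\mathcal R$ is $O(L^{-1/2})$. For large $L$ we may therefore define

$$\eta=-\mathcal R(I+E\mathcal R)^{-1}F_0,\qquad \psi=\psi_0+\zeta_L+\eta .$$

Then $T\psi=0$ almost everywhere, and hence for all $y\neq0$ by continuity.

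Finally, $\eta\to0$ uniformly, and $\eta$ vanishes on a fixed neighborhood of the unit sphere. Together with (2.7) and Lemma 2.2, this gives $|\zeta_L+\eta|\le o(1)\psi_0$. Thus $\pi=e^{-G}\psi$ has all the stated properties. □

**COROLLARY 2.1.** *Let $g(s)=R^{-1}k(s/R)$ satisfy Conditions (i) and (ii), with $k\in\mathcal K$, and let $c\le R/L_0$. Then $\delta_g$ is generalized Bayes for a prior of order $|\theta|^{-a}$ at infinity. If $a\ge p-2$, it is $c$-admissible.*

**PROOF.** The prior $\pi(\theta/c)$ satisfies (2.2), and Condition (ii) gives $\int_0^t\kappa=a\log t+O(1)$ as $t\to\infty$. Apply Lemma 2.1 and Theorem 2.1. □

## 3. Admissible confidence spheres

We now specialize to the estimators (1.2) and (1.3), beginning with the main result.

**THEOREM 3.1.** *Let $p\ge3$ and $a\ge p-2$. There is a $c_0=c_0(p,a)>0$ such that, for $0<c\le c_0$, the estimator $\delta^+$ is generalized Bayes and $c$-admissible. If $a>p$, the prior is proper.*

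**PROOF.** Solving $s=r-a/r$ for $r$ shows that $\delta^+=\delta_g$ with

$$g(s)=\tfrac12\{(s^2+4a)^{1/2}-s\}.\tag{3.1}$$

This function is analytic at $0$, and near infinity it is a convergent power series in $1/s$ with leading term $a/s$. So $\{g\}$ is a regular family. Apply Corollary 2.1 with $R=1$. □

For an arbitrary radius we have a weaker conclusion.

**COROLLARY 3.1.** *Let $a\ge p-2$ and $c>0$. There is an $r_0$ such that no estimator which agrees with $\delta^+$ on $|x|\le r_0$ improves on $\delta^+$.*

**PROOF.** With $g$ as in (3.1), let $g_R(s)=\omega(s/R)g(s)$, which satisfies (i) and (ii). The functions $R\,\omega(s)g(Rs)$, $R\ge1$, form a regular family. By Corollary 2.1, $\delta_{g_R}$ is $c$-admissible for some large $R$. It equals $\delta^+$ for $|x|>r_0=3R+g(3R)$. A change on that region alters the coverage probabilities of the two estimators by the same amount, so it cannot improve $\delta^+$. □

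The remaining arguments use the polar representation of Hwang and Casella (1982, equation (2.4)). For $|\theta|>c$, let $\sin\beta_0=c/|\theta|$ with $0<\beta_0<\pi/2$, and put

$$\ell=(c^2-|\theta|^2\sin^2\beta)^{1/2},\qquad s_\pm=|\theta|\cos\beta\pm\ell .$$

Then

$$P_\theta(C_{\delta_g})=K\int_0^{\beta_0}\sin^{p-2}\beta\;e^{-|\theta|^2\sin^2\beta/2}\,Q_g\,d\beta,\qquad Q_g=\int_{s_-+g(s_-)}^{s_++g(s_+)}r^{p-1}e^{-(r-|\theta|\cos\beta)^2/2}\,dr,\tag{3.2}$$

where $K$ depends only on $p$. As in Hwang and Casella (1984), we differentiate with respect to the amount of shrinkage.

**THEOREM 3.2.** *Let $g$ satisfy Conditions (i) and (ii) with $a<p-2$, and let $c>0$. Choose $0<a'<p-2-a$, and put $h(s)=a'\omega(s/R)/s$. For all sufficiently large $R$, $\delta_{g+h}$ improves on $\delta_g$.*

**REMARK.** The bound $a_0$ of Hwang and Casella (1982) solves $(p-3)\operatorname{arsinh}(c/\sqrt{a_0})=c\sqrt{a_0}$. Hence $a_0<p-3$, and the theorem applies throughout their range.

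**PROOF.** Let $g_\tau=g+\tau h$, $0\le\tau\le1$. For large $R$ these functions satisfy (i). The estimators differ only where their norms exceed $2R$, so coverage is unchanged for $|\theta|\le c$ once $R>c$.

For $|\theta|>c$ we have $\partial Q_{g_\tau}/\partial\tau=U_+-U_-$, where

$$U_\pm=h(s_\pm)\{s_\pm+g_\tau(s_\pm)\}^{p-1}\exp[-\{\ell\pm g_\tau(s_\pm)\}^2/2].$$

If $h(s_-)=0$, the derivative is nonnegative. Otherwise $s_->2R$. Since $sh(s)$ is nondecreasing,

$$\begin{aligned}\log\frac{U_+}{U_-}&\ge\int_{s_-}^{s_+}\Big\{\frac{(p-1)(1+g_\tau')}{s+g_\tau}-\frac1s-g_\tau g_\tau'\Big\}ds-\ell\{g_\tau(s_+)+g_\tau(s_-)\}\\&\ge\frac{2\ell}{s_-}\{p-2-a-a'+o(1)\},\end{aligned}$$

where $o(1)\to0$ as $R\to\infty$, uniformly in $\theta$, $\beta$ and $\tau$. Thus $Q_{g+h}\ge Q_g$, with strict inequality when $|\theta|>3R+c$. The result follows from (3.2). □

For Joshi's estimator, a large value of $b$ takes the place of a small radius.

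**THEOREM 3.3.** *Let $p\ge3$, $a\ge p-2$ and $c>0$. For all sufficiently large $b$, the estimator $\delta^J$ is generalized Bayes and $c$-admissible, and the prior is proper if $a>p$. If $a<2(p-2)$, then for all sufficiently large $b$ it also improves on $X$.*

**PROOF.** We have $\delta^J=\delta_g$ with $g(s)=b^{-1/2}k_b(sb^{-1/2})$, where $k_b$ is given parametrically by

$$k_b(s)=\frac{at}{1+t^2},\qquad s=t-\frac ab\,\frac t{1+t^2}.$$

For $b\ge2a$ we have $1/2\le ds/dt\le2$, and repeated differentiation gives (2.5) uniformly in $b$. The analytic inverse function theorem gives a common disc about $0$ on which the $k_b$ are analytic and uniformly bounded. So this family is regular, and Corollary 2.1 with $R=\sqrt b$ proves the first assertion.

Joshi's domination theorem requires small $a$, so we verify the second assertion directly. For $|\theta|\le c$, Theorem 2.1 of Hwang and Casella (1982) states that every center $\gamma(|X|)X$ with $0\le\gamma\le1$ has coverage at least that of $C^0$.

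Let $|\theta|>c$. With $r=s+g(s)$,

$$sg(s)=\Big(1-\frac a{b+r^2}\Big)\frac{ar^2}{b+r^2}\ \text{ is increasing},\qquad \frac{g(s)}s=\frac a{b-a+r^2}\le\frac a{b-a+s^2}.\tag{3.3}$$

Fix $\beta<\beta_0$, and write $s=s_-$, $q=s_+/s$ and $v_0=g(s)/s$. Define

$$Q(v)=\int_{s(1+v)}^{s(q+v/q)}r^{p-1}e^{-(r-|\theta|\cos\beta)^2/2}\,dr .$$

Then $Q(0)$ is the value of $Q_g$ for the usual sphere, and (3.3) gives $Q_g\ge Q(v_0)$. Differentiation yields $Q'(v)=B(v)(e^{\Phi(v)}-1)$, where $B(v)=s^p(1+v)^{p-1}e^{-(\ell-vs)^2/2}$ and

$$\Phi(v)=(p-2)\log q-(p-1)\log\frac{1+v}{1+v/q^2}-v\ell s(1+q^{-1})+\tfrac12v^2s^2(1-q^{-2}).$$

The second logarithm is at most $v(1-q^{-2})\le2v\log q$. Since $\ell=s(q-1)/2$ and $\log q\ge2(q-1)/(q+1)$,

$$\ell s(1+q^{-1})\le\frac{s^2(q+1)^2}{4q}\log q=(s^2+\ell^2/q)\log q\le(s^2+c^2)\log q .$$

If $b\ge a+c^2+2p-2$, these bounds and (3.3) give $\Phi(\tau v_0)\ge(p-2-a\tau)\log q$. Hence

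$$Q(v_0)-Q(0)\ge v_0\log q\int_0^1B(\tau v_0)(p-2-a\tau)\,d\tau.\tag{3.4}$$

Now $v_0\le a/(b-a)$, $v_0s\le a/(2\sqrt b)$ and $\ell\le c$. Therefore $B(\tau v_0)/B(0)\to1$ as $b\to\infty$, uniformly in $\theta$, $\beta$ and $\tau$. Since $p-2-a/2>0$, the right side of (3.4) is positive for large $b$, and (3.2) completes the proof. □

## 4. Comments and generalizations

The boundary $a=p-2$ is the one suggested by Brown's (1971) theory for squared error. What changes under zero-one loss is that a generalized Bayes center need not be analytic. By (2.11), the prior for $\delta^+$ is

$$\{1+o(1)\}\,\psi_0(\theta/c)\exp\Big(-\int_0^{|\theta|}g\Big)\qquad\text{as }c\to0.$$

The last factor has $\delta^+$ as its posterior mode. The factor $\psi_0(\theta/c)$ supplies the zero on $|\theta|=c$ which is needed at a positive radius.

For $p\ge5$ we may take $p<a<2(p-2)$ and $b$ large in Theorem 3.3. This gives, at every confidence level, a rational center which is both proper Bayes and an improvement on $X$. It is a counterpart of Strawderman's (1971) result for point estimation.

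Theorems 3.1 and 3.3 also exclude improvement by a sphere whose radius depends on the data but never exceeds $c$. Enlarging such a sphere to radius $c$ and applying Theorem 2.1 shows that its center is unchanged almost everywhere. We make no claim about competitors of other shapes or of larger radius. For a known covariance matrix $\Sigma$ and a prior guess $\theta_0$, all the results carry over to translates of the usual ellipsoid, by passing to $\Sigma^{-1/2}(X-\theta_0)$.

The restriction $c\le c_0$ enters only through the construction of the prior. By Theorem 2.1, a prior of order $|\theta|^{2-p}$ satisfying (2.2) at a given radius would establish the admissibility of $\delta^+$, with $a=p-2$, at that radius. Whether one exists at the 90% and 95% levels is left open.

## APPENDIX

We keep the notation $\nu$, $\|\cdot\|_*$ and $\mathcal Y$ of the proof of Theorem 2.2. Let $B$ be the unit ball, and let $\chi$ be its indicator divided by the area of $S$. For continuous $\eta$,

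$$\nabla(\chi*\eta)(y)=\int_Su\,\eta(y+u)\,du .$$

If $\eta$ is radial, this equals $T_0\eta(y)\,y/|y|$. With $\lambda=|\xi|$, the Fourier transform of $\chi$ is $\hat\chi=-\Omega'(\lambda)/\lambda$, a multiple of $\lambda^{-p/2}J_{p/2}(\lambda)$.

We use the following standard consequences of the asymptotics of Bessel functions (Watson, 1944). The zeros $\lambda_j$ are simple and uniformly separated, and

$$|\Omega(\lambda)|+|\Omega'(\lambda)|\le K\langle\lambda\rangle^{-\nu},\qquad |\hat\chi(\lambda)|\ge\frac{\min\{1,\inf_j|\lambda-\lambda_j|\}}{K\langle\lambda\rangle^{\nu+1}},\qquad \int_B\Omega_j^2\asymp\lambda_j^{1-p}.\tag{A.1}$$

**LEMMA 1.** *Let $A(y,u)$ be smooth on $\mathbb R^p\times\{|u|\le2\}$, with all derivatives of order at most $3p$ bounded by $M\langle y\rangle^{-1}$. Then*

$$\Big\|\int_SA(y,u)\eta(y+u)\,du\Big\|_{H^{\nu+1}}\le KM\|\eta\|_* .$$

**PROOF.** Write $\eta=\langle y\rangle\tilde\eta$. Multiply $A(y,u)\langle y+u\rangle$ by a cutoff in $u$ which is $1$ on $S$ and supported in $|u|<2$. Expand the product in a Fourier series $\sum_{n\in\mathbb Z^p}A_n(y)e^{in\cdot u}$. Then $\|A_n\|_{C^p}\le KM\langle n\rangle^{-2p}$, which bounds multiplication by $A_n$ on $H^{\nu+1}$ because $\nu+1\le p$.

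The map $\tilde\eta\mapsto\int_Se^{in\cdot u}\tilde\eta(y+u)\,du$ has Fourier multiplier $\Omega(|\xi+n|)$. By (A.1), its absolute value is at most $K\langle n\rangle^\nu\langle\xi\rangle^{-\nu}$. The map therefore has norm at most $K\langle n\rangle^\nu$ from $H^1$ to $H^{\nu+1}$. Since $\sum_n\langle n\rangle^{\nu-2p}<\infty$, the lemma follows. □

**LEMMA 2.** *For $0<\epsilon<1/4$, there is a linear map $\mathcal R$ from $\mathcal Y$ to continuous radial functions which satisfies (2.12).*

Division by a multiplier with simple zeros in weighted spaces is familiar from scattering theory (Agmon, 1975). The third step below is a form of John's uniqueness theorem for spherical means (John, 1955).

**PROOF.** Choose $h>0$ so that the intervals $I_j=[\lambda_j-h,\lambda_j+h]$ are disjoint and do not contain $0$. Suppose that $\hat\eta=W'(\lambda)+V(\lambda)$, where $W$ is supported in $\bigcup I_j$ and $W'$ is its distributional derivative. Then

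$$\|\eta\|_*\le K\{\|\lambda W\|_{L^2(\mathbb R^p)}+\|\lambda V\|_{L^2(\mathbb R^p)}\}.\tag{A.2}$$

Indeed, $W'=\operatorname{div}(W\xi/\lambda)-(p-1)W/\lambda$. The divergence is the transform of the scalar product of $y$ with a vector field in $H^1$. The remaining terms are controlled by Hardy's inequality $\|f/|y|\|_2\le K\|\nabla f\|_2$, which holds since $p\ge3$.

*Step 1: a solution.* For $F\in\mathcal Y$, the vector field $Fy/|y|$ is in $H^{\nu+1}$. Its Fourier transform is $i\xi\phi(\lambda)$, where $\phi$ is real and $\|\lambda\langle\lambda\rangle^{\nu+1}\phi\|_2\le K\|F\|_{H^{\nu+1}}$.

Off $\bigcup I_j$, let $V=\phi/\hat\chi$ and $W=0$. On $I_j$, let $V=0$ and

$$W(\lambda)=\int_{\lambda_j\pm h}^{\lambda}\phi/\hat\chi ,$$

where the sign is that of $\lambda-\lambda_j$. By (A.1) and the one-dimensional Hardy inequality

$$\int_0^h\Big\{\int_x^h\frac{f(t)}t\,dt\Big\}^2dx\le4\int_0^hf^2,$$

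the right side of (A.2) is at most $K\|F\|_{H^{\nu+1}}$.

By the Cauchy–Schwarz inequality, $W=O(|\lambda-\lambda_j|^{-1/2})$ near $\lambda_j$, so $\hat\chi W$ is continuous. Hence $\hat\chi W'=(\hat\chi W)'-\hat\chi'W$ has no singular part, and $\hat\chi(W'+V)=\phi$. The function $\eta_1$ with transform $W'+V$ thus satisfies $\nabla(\chi*\eta_1)=Fy/|y|$.

*Step 2: adjustment inside $B$.* Fix a smooth radial function $\varphi$, supported in $|y|<1/2$, with integral $1$. The constant function and the $\Omega_j$ are the radial Neumann eigenfunctions of $B$, and they form an orthogonal basis of the radial functions in $L^2(B)$. So, on $B$,

$$\eta_1-\Big(\int_B\eta_1\Big)\varphi=\sum_jc_j\Omega_j .$$

Green's formula, Bessel's inequality for the gradients, and (A.1) give $\sum c_j^2\lambda_j^{3-p}\le K\|\eta_1\|_*^2$.

The transform of $\Omega_j$ is a fixed multiple of $\lambda_j^{1-p}$ times the Dirac function of $\lambda$ at $\lambda_j$. That Dirac function is $W_j'+V_j$, where $W_j=1-(\lambda-\lambda_j)/h$ and $V_j=1/h$ on $[\lambda_j,\lambda_j+h]$, and both vanish elsewhere. These supports are disjoint, so (A.2) shows that the series converges on all of $\mathbb R^p$ in the norm $\|\cdot\|_*$, with

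$$\Big\|\sum_jc_j\Omega_j\Big\|_*^2\le K\sum_jc_j^2\lambda_j^{3-p}.$$

Define $\mathcal RF=\eta=\eta_1-\sum c_j\Omega_j$. Then $\|\eta\|_*\le K\|F\|_{H^{\nu+1}}$, and $\eta=(\int_B\eta_1)\varphi$ on $B$.

A radial $f\in H^1$ is continuous away from $0$ and satisfies $t^{p-1}f(t)^2\le2\int_t^\infty|ff'|r^{p-1}dr$. Hence $|\eta(t)|\le K\langle t\rangle t^{-\nu}\|\eta\|_*$. Since $\nu\ge1$, it follows that $\eta$ is continuous and $\|\eta\|_\infty\le K\|F\|_{H^{\nu+1}}$. Since $\chi*\Omega_j=0$, we also have $T_0\eta=F$.

*Step 3: vanishing just outside $B$.* Let $\eta_2$ equal $\eta$ outside $B$ and $0$ on $B$. On $|y|<\epsilon$ the function $\chi*\eta_2$ has zero gradient, and it vanishes at $0$. So it vanishes there identically.

By solving ordinary differential equations from $t=1$, find a radial $Z\in C^{2p}$ with $\Delta^pZ=\eta_2$ and $Z=0$ on $B$. A radial harmonic function on a ball is constant, and each $\chi*\Delta^jZ$ vanishes at $0$. Descending from $j=p$ to $j=0$, we obtain $\chi*Z=0$ on $|y|<\epsilon$.

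For a continuous even function $f$ on $\mathbb R$, put

$$\mathcal Pf(y)=\int_Sf(y\cdot u)\,du=K|y|^{2-p}\int_0^{|y|}f(r)(|y|^2-r^2)^{\nu-1}dr .$$

In the variable $|y|^2$, the last integral is a Riemann–Liouville integral of order $\nu$. By Abel inversion, $Z=\mathcal Pf$ for a continuous even $f$ which vanishes on $[-1,1]$.

Now $\chi*\mathcal Pf=\mathcal P(\chi_1*f)$, where $\chi_1(r)=K(1-r^2)_+^\nu$ is the one-dimensional marginal of $\chi$. Abel inversion again gives $\chi_1*f=0$ on $(0,\epsilon)$. That is,

$$\int_0^sf(1+r)\{(s-r)(2-s+r)\}^\nu\,dr=0,\qquad0<s<\epsilon .$$

Titchmarsh's (1926) theorem states that, if the convolution of two integrable functions on $(0,\epsilon)$ vanishes there, and one of them is not almost everywhere zero on any interval $(0,\epsilon')$, then the other vanishes almost everywhere on $(0,\epsilon)$. Thus $f=0$ on $[0,1+\epsilon]$. It follows that $Z$, and hence $\eta_2$, vanishes on $|y|\le1+\epsilon$. □
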